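# Memory in the Linewidths: What a power spectrum requires of its hidden generator

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much memory must a machine hold to produce a given power spectrum? Riechers and Crutchfield proposed that the number of spectral peaks bounds the number of hidden states from below. We revisit the question for discrete-time, irreducible hidden Markov models with finitely or countably many states. First, we correct the count: $n\ge2$ states produce at most $2n-2$ peaks, and this is attained. Second, we define the *linewidth entropy* $\Lambda$ of a spectral density $P$, the power-weighted average of the logarithm of inverse peak width. Up to an error controlled by $\int P\ln^+P$, it bounds from below the power-weighted state entropy of every unit-power generator. Third, we prove a converse. For densities with a white-noise floor and bounded $\int P\ln^+P$, the least power-weighted state entropy equals $\Lambda$ to leading order. For constant-modulus signals this determines the ordinary state entropy within a factor of two. For binary signals with at least slightly more than half their power in the floor, it does so within a factor of four. Finally, we exhibit continuous spectra, arbitrarily close to flat, that binary generators can produce only with infinite state entropy.

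## I. Introduction

A measured spectrum is usually the first clue to the mechanism behind a signal. It can be a poor one. Riechers and Crutchfield [1] showed that arbitrarily complex processes have flat spectra, so a spectrum places no ceiling on complexity. It may still set a floor. Their proposed floor counts peaks: if each peak comes from its own eigenvalue of the hidden dynamic, then a generator needs at least as many states as its spectrum has peaks [1, Sec. II D].

How far can this be pushed? A count ignores size, so a barely visible ripple weighs as much as a dominant line. It also says nothing once infinitely many states are allowed. The customary measure of a generator's memory is instead the entropy of its hidden state. Minimizing over the predictive models of a process gives its statistical complexity [2]. Minimizing over all generators gives its generative complexity [3], which takes effort to find even for binary Markov chains [4]. We minimize further, over all generators that share a spectrum, and read the answer from the spectrum's graph.

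Several earlier results are close in spirit. The poles of a correlation function bound the number of states, and Ref. [5] gives recent refinements in continuous time. For Gaussian processes, the spectrum decides whether the past–future mutual information is finite [6]. Second-order statistics bound the entropy *rate* from above [7]. Some stationary processes are not functions of any irreducible Markov chain [8]. We know of no earlier characterization of a generator's state entropy by its spectrum.

Section II sets up the models. Section III settles the peak count. Section IV introduces linewidth entropy and states the main lower bound and its converse. Section V draws consequences for nearly white signals, and Sec. VI concludes. The appendices contain the proofs.

## II. Generators and Their Spectra

### A. Two measures of memory

A *generator* is a stationary, irreducible Markov chain $S_t$ on a finite or countable set, with stationary distribution $\pi$. In each state it emits a complex number $X_t$ from a state-dependent distribution, independently of everything else. We normalize the power to $\mathbb E|X_0|^2=1$. A generator is *binary* if $X_t=\pm1$.

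Frequencies $\nu$ lie on the circle $\mathbb R/\mathbb Z$, and $z=e^{-2\pi i\nu}$. The autocorrelation
$$\gamma(\tau)=\mathbb E[\overline{X_0}X_\tau]=\int e^{2\pi i\nu\tau}\,d\sigma(\nu)$$
defines the spectral measure $\sigma$. The *diffuse spectrum* $P$ is the density of its absolutely continuous part, so $\int P\le1$. Throughout, $C$ denotes absolute constants and entropies are in nats.

The *state entropy* and the *power-weighted state entropy* are
$$H=\mathbb E\ln\frac1{\pi(S_0)},\qquad H_{\rm pow}=\mathbb E\Big[|X_0|^2\ln\frac1{\pi(S_0)}\Big].$$
They coincide when $|X_t|=1$, as for binary signals. If $|X_t|\le A$, then $H_{\rm pow}\le A^2H$. Some weighting or amplitude constraint is needed, since a generator can otherwise reduce $H$ by staying silent most of the time and compensating with rare, loud bursts.

### B. Spectra from excursions

Fix a finite nonempty set $G$ of states and cut the trajectory at its visits to $G$. An *excursion* consists of states $s_0,\dots,s_\ell$, of which only the first and last lie in $G$, together with the outputs $x_0,\dots,x_{\ell-1}$. Let $\mu$ be the law of the excursion starting at time $0$, on the event $S_0\in G$. Both $s_0$ and $s_\ell$ are distributed as $\pi$ restricted to $G$. Kac's formula gives
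$$\int\ell\,d\mu=1,\qquad\int\sum_{t<\ell}|x_t|^2\,d\mu=1.\tag{1}$$

Define isometries $J_0,J_1:L^2(G,\pi)\to L^2(\mu)$ by $J_0g=g(s_0)$ and $J_1g=g(s_\ell)$. Let $Z_\nu$ be multiplication by $z^\ell$, and set
$$a_\nu=\sum_{t<\ell}x_tz^t,\qquad b_\nu=z^{-\ell}a_\nu,$$
$$\Gamma_\nu=J_0^*Z_\nu J_1,\qquad N_\nu=J_1(I-\Gamma_\nu)^{-1}J_0^*.$$
Inner products are conjugate-linear in the first argument. The following is a Markov-renewal version of the resolvent formula of Ref. [1].

**Lemma 1.** *For almost every $\nu$, we have $a_\nu\in L^2(\mu)$, the matrix $I-\Gamma_\nu$ is invertible, and*
$$P(\nu)=\|a_\nu\|^2+2\operatorname{Re}\langle b_\nu,N_\nu a_\nu\rangle.\tag{2}$$

**Proof.** See App. A.

## III. Counting Peaks?

By a *peak* we mean a $\delta$-function or a strict local maximum of the diffuse spectrum, counted over one period.

Consider a ring of states $0\to1\to\dots\to n-1\to0$, modeled on the phase-slip example of Ref. [1]. State $0$ repeats with probability $p\in(0,1)$, and all other steps are certain. State $t$ emits $f_t$, with $f_0=0$. Write $q(z)=\sum_tf_tz^t$ and take $G=\{0\}$. Then $\Gamma_\nu=pz+(1-p)z^n$, and Eq. (2) gives
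$$P(\nu)\propto|q|^2\operatorname{Re}\frac{1-pz+(1-p)z^n}{1-pz-(1-p)z^n}
=\frac{p\,|q(z)|^2}{|1+(1-p)(z+\dots+z^{n-1})|^2}.\tag{3}$$

Take $n=4$, $p=1/10$, and outputs proportional to $(0,5,-1,5)$. Up to a common factor, the spectrum has these values:

| $\cos2\pi\nu$ | $1$ | $1/2$ | $1/10$ | $0$ | $-1/2$ | $-1$ |
|---|---|---|---|---|---|---|
| $P$ | $5.92$ | $6.56$ | $0$ | $100$ | $36$ | $12100$ |

There are five local maxima around the circle, and the nonzero mean adds a $\delta$-function. Four states have produced six peaks, so the bound stated in Ref. [1] fails. The extra maxima arise from zeros of $q$, much like the stopband ripples of an elliptic filter. The failure can be measured exactly.

**Theorem 1.** *A generator with $n\ge2$ states has at most $2n-2$ peaks. For every $n\ge2$ some generator attains this number. For even $n$, a binary generator attains it.*

**Proof.** See App. B.

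Thus $k$ peaks certify $\lceil k/2\rceil+1$ states when $k\ge2$, and no larger bound follows from the count alone. To learn more, we must look at the shapes of the peaks.

## IV. Memory in the Linewidths

### A. Linewidth entropy

Pick a point $(\nu,y)$ under the graph of $P$. Let $W(\nu,y)$ be the supremum of the lengths of open arcs that contain $\nu$ and on which $P>y$ almost everywhere. Set $W=0$ if there is no such arc. This is the width, at height $y$, of the peak containing $\nu$.

**Definition 1.** *The linewidth entropy of $P$ is*
$$\Lambda(P)=\int d\nu\int_0^{P(\nu)}dy\,\ln\frac1{W(\nu,y)}\in[0,\infty].$$

For continuous $P$, the contribution at height $y$ is $\sum_I|I|\ln(1/|I|)$, summed over the components $I$ of $\{P>y\}$. This is the Beurling–Carleson entropy familiar from complex analysis [9]. Adding a constant to $P$ leaves $\Lambda$ unchanged, and multiplying $P$ by a positive constant multiplies $\Lambda$ by the same constant.

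A second description is more convenient in proofs. Let $P_w(\nu)$ be the essential infimum of $P$ on the open arc of length $w\le1$ centered at $\nu$. Then $P_w\le P$ almost everywhere. The power lost in passing to $P_w$ is
$$\delta(w)=\int(P-P_w)\,d\nu,$$
a one-sided relative of the averaged moduli of Sendov and Popov [10].

**Lemma 2.** *For $P\ge0$ with $\int P\le1$,*
$$\Lambda(P)\le\int_0^1\delta(w)\frac{dw}w\le\Lambda(P)+1.$$
*Moreover, $\delta(w)\to0$ as $w\to0$ if and only if $P$ agrees almost everywhere with a lower semicontinuous function.*

**Proof.** See App. C.

We also need a measure of how tall the spectrum is:
$$R(P)=\int P\ln^+P\,d\nu.$$
If $P\le B$ with $B\ge1$, then $R(P)\le\ln B$.

### B. What every generator must store

Fine spectral detail has to be carried by improbable states. To make this precise, define
$$\operatorname{rare}(m)=\mathbb E\big[|X_0|^2\,\mathbf 1\{\pi(S_0)<1/m\}\big].$$

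**Proposition 1.** *For every generator, all $m,B\ge1$, and all $0<w\le1$,*
$$\delta(w)\le\operatorname{rare}(m)+CB\,(mw)^{1/12}+\int(P-B)_+\,d\nu.$$

**Proof.** See App. D.

For a bounded spectrum, then, the states of probability at least $1/m$ account for almost no power in features much narrower than $1/m$. This holds however those states interact with the infinitely many others. Summing over scales gives the main lower bound.

**Theorem 2.** *For every generator and every $0<\epsilon<1$,*
$$H_{\rm pow}\ge(1-\epsilon)\Lambda(P)-\frac C\epsilon\big(1+R(P)\big)$$
*whenever $R(P)<\infty$. With no assumption on $R(P)$, the diffuse spectrum agrees almost everywhere with a lower semicontinuous function.*

**Proof.** Apply Prop. 1 with $m=w^{-(1-\epsilon)}$ and $B=w^{-\epsilon/24}$, and integrate against $dw/w$. Since $H_{\rm pow}=\int_1^\infty\operatorname{rare}(m)\,dm/m$, the first term gives $H_{\rm pow}/(1-\epsilon)$. The second gives $24C/\epsilon$, and the third gives at most $24R(P)/\epsilon$. Lemma 2 yields the inequality. For the last claim, let $w\to0$ in Prop. 1 and then let $m,B\to\infty$. This gives $\delta(w)\to0$. ∎

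When $|X_t|=1$, the proof also covers models that emit on transitions, as noted in App. D. It therefore bounds the statistical complexity of any binary process whose minimal predictive model is countable and irreducible.

Some dependence on the height of $P$ is necessary. A two-state telegraph signal has $H=\ln2$, yet $\Lambda\to\infty$ as its switching slows.

The coefficient of $\Lambda$ cannot exceed one, even for binary signals. Take a Rudin–Shapiro word $q$ of length $n=2^k$, whose polynomial satisfies $|q(z)|^2\le2n$ [11]. Emit the doubled word $qq$ repeatedly, with a fresh random overall sign each time. This generator has $H=\ln(4n)$ and
$$P=\frac{|q(z)|^2|1+z^n|^2}{2n}\le4.$$
The spectrum vanishes at $n$ equally spaced frequencies, so $\Lambda\ge\ln n$.

### C. What suffices

The lower bound is in fact attained, to leading order, by every spectrum with a floor and bounded $R$.

**Theorem 3.** *Let $\int P=1$ and $P\ge\eta>0$. Suppose $P$ agrees almost everywhere with a lower semicontinuous function, as it does whenever $\Lambda(P)<\infty$. Put*
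$$K=1+R(P)+\ln(1/\eta).$$
*For each $0<\epsilon<1$, there are generators with spectral measure exactly $P\,d\nu$ such that:*

*(a) $H_{\rm pow}=H\le(1+\epsilon)\Lambda(P)+CK/\epsilon$;*

*(b) $|X_t|=1$ and $H\le(2+\epsilon)\Lambda(P)+CK/\epsilon$;*

*(c) $X_t=\pm1$ and $H\le(4+\epsilon)\Lambda(P)+CK/\epsilon$, provided $P$ is even and $P\ge(1+\eta)/2$.*

*The generators exist even when these bounds are infinite.*

**Proof.** See App. E.

**Corollary 1.** *Let $\int P=1$ and $P\ge\eta>0$, and suppose $\Lambda=\Lambda(P)$ and $R(P)$ are finite. The infimum of $H_{\rm pow}$ over all generators with spectrum $P$ is*
$$\Lambda+O\big(\sqrt{K\Lambda}+K\big),$$
*with an absolute implied constant.*

**Proof.** Use Thms. 2 and 3(a), with $\epsilon=\sqrt{K/\Lambda}$ if $K<\Lambda$ and $\epsilon=1/2$ otherwise. ∎

## V. The Price of Being Nearly White

The two theorems also give exact criteria.

**Corollary 2.** *Let $P$ be even, with $\int P=1$, $\operatorname{ess\,inf}P>1/2$, and $R(P)<\infty$.*

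*(i) Some binary generator has spectrum $P$ if and only if $P$ agrees almost everywhere with a lower semicontinuous function.*

*(ii) Some binary generator of finite state entropy has spectrum $P$ if and only if $\Lambda(P)<\infty$.*

**Proof.** Theorem 2 gives necessity and Thm. 3(c) gives sufficiency. ∎

In particular, under these hypotheses every Hölder-continuous spectrum has a binary generator of finite state entropy. Three examples show what happens at finer scales.

*A single echo.* Let $P=1+c\cos2\pi\tau\nu$, with $0<c<1/2$ fixed. The autocorrelation vanishes except at lags $0$ and $\pm\tau$, and $\Lambda=c\ln\tau+O(c)$. As $\tau\to\infty$, the least state entropy of a binary generator lies between $(1-o(1))\,c\ln\tau$ and $(4+o(1))\,c\ln\tau$.

*Infinite memory from a faint ripple.* Fix $0<c<1$. For each $j\ge1$, tile $[2^{-j-1},2^{-j}]$ with $\lceil\exp(8^j)\rceil$ equal triangular teeth of height $c2^{-j}$. Reflect to negative frequencies, and add a constant to make the integral one. The resulting $P$ is continuous and lies within $c/2$ of flat. The $j$th group of teeth contributes at least $c\,4^{-j-1}8^j$ to $\Lambda$, so $\Lambda=\infty$. Binary generators of this spectrum exist, and all of them have $H=\infty$.

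*Peaks versus dips.* Let $F$ be a symmetric Cantor set that has positive measure near each of its points. Lower a flat spectrum slightly on $F$ and renormalize. The result has a binary generator, and it has one of finite state entropy exactly when the gaps $I$ of $F$ satisfy $\sum_I|I|\ln(1/|I|)<\infty$. Raise the spectrum on $F$ instead, and no countable-state generator produces it at all.

## VI. Conclusion

Peak counting survives with a factor of two, and that factor is sharp. The spectrum says much more through the widths of its peaks. For densities with a floor and bounded $\int P\ln^+P$, linewidth entropy gives the least power-weighted memory to leading order.

Two questions remain open. We have not found the best constants in Thm. 3(b) and (c). Our converse also leaves out spectra that touch zero or contain $\delta$-functions, although the lower bound applies to their diffuse parts.

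## Appendix A: Proof of Lemma 1

For $|z|<1$, define $a_z$ and $\Gamma_z$ by the same formulas. Then $\|\Gamma_z\|\le|z|$. Summing over successive excursions shows that, for $s\in G$,
$$v_z(s):=\sum_{t\ge0}z^t\,\mathbb E[X_t\mid S_0=s]=\big((I-\Gamma_z)^{-1}J_0^*a_z\big)(s).$$
Split $\gamma(\tau)$ according to whether times $0$ and $\tau$ belong to the same excursion. This gives
$$\sum_{\tau\ge1}\gamma(\tau)z^\tau=\int\sum_{t<u<\ell}\overline{x_t}x_uz^{u-t}\,d\mu+\int\Big(\sum_{t<\ell}\overline{x_t}z^{\ell-t}\Big)v_z(s_\ell)\,d\mu.$$

Take twice the real part and add $\gamma(0)$. The left side becomes the Poisson integral of $\sigma$. The first term on the right becomes the Poisson integral of $\|a_\nu\|^2$, which has integral one by Eq. (1). By Fatou's theorem, their radial limits are $P(\nu)$ and $\|a_\nu\|^2$ almost everywhere.

Since $\int\sum_t|x_t|\,d\mu=\mathbb E|X_0|<\infty$, the second term extends continuously to every boundary point where $\det(I-\Gamma_z)\ne0$. Its value there is $\langle b_\nu,N_\nu a_\nu\rangle$. The determinant is analytic in the disk, continuous on its closure, and equal to one at $z=0$. It therefore vanishes only on a null subset of the circle. ∎

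## Appendix B: Proof of Theorem 1

### 1. Upper bound

Let the chain have period $h$. Its $h$ eigenvalues on the unit circle are simple and give at most $h$ $\delta$-functions. Let $T_0$ be the restriction of the transition matrix to the complementary invariant subspace, which has dimension $r=n-h$. The diffuse spectrum has the form
$$\text{const}+2\operatorname{Re}\big[z\,u(I-zT_0)^{-1}v\big]=\frac AB.$$
Here $B=|\det(I-zT_0)|^2>0$, and $A,B$ are real trigonometric polynomials of degree at most $r$.

If $A/B$ is constant, there are at most $h\le n\le2n-2$ peaks. Otherwise $A'B-AB'$ is nonzero and has degree at most $2r-1$, because its top terms cancel. It has at most $4r-2$ zeros, so there are at most $2r-1$ local maxima. The total is at most $h+2r-1\le2n-2$.

### 2. Attaining the bound

Let $z_j=e^{-2\pi ij/n}$. In Eq. (3) take $q(z)=z\prod_{j=2}^{n-1}(z-c_j)$, with $c_j=e^{-2\pi i\beta_j}$ to be chosen. As $p\to0$, the suitably rescaled spectrum converges pointwise in $[0,\infty]$ to
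$$Q=\frac1{|z-z_1|^2}\prod_{j=2}^{n-1}\frac{|z-c_j|^2}{|z-z_j|^2}.$$

Call a triple $x<x'<x''$ a *witness* if the value at $x'$ exceeds the values at $x$ and $x''$. A witness persists under pointwise approximation. For a smooth function, it forces a local maximum in $(x,x'')$.

Choose disjoint neighborhoods of the frequencies $j/n$, $1\le j<n$, none containing $0$. We build $Q$ one factor at a time. The first factor has a witness around $1/n$. For $n\ge3$, its derivative at $2/n$ is nonzero.

Suppose the current product has nonzero derivative at $j/n$, and say it is increasing there. (The other case is the mirror image.) Choose $x_1<x_2<j/n<x_3$ in the neighborhood of $j/n$, with a larger value at $x_2$ than at $x_1$. Include the $j$th factor, with $\beta_j$ just below $j/n$.

As $\beta_j\to j/n$, this factor tends to one at every fixed frequency other than $j/n$. So the old witnesses persist. The new zero and pole create two more, $(x_1,x_2,\beta_j)$ and $(\beta_j,j/n,x_3)$.

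If $j<n-1$, the new logarithmic derivative at $(j+1)/n$ depends on $\beta_j$ through $2\pi\cot\pi((j+1)/n-\beta_j)$. This is strictly monotone, so avoiding one value of $\beta_j$ keeps that derivative nonzero. The induction continues.

We end with $1+2(n-2)$ witnesses on disjoint open arcs that avoid $0$. For small $p$, the spectrum therefore has $2n-3$ local maxima away from $0$. They are strict, since it is analytic and nonconstant. Adding a constant to the outputs makes the mean nonzero and supplies a $\delta$-function at $0$. Rescaling restores unit power.

For even $n$, start instead from $|z+1|^{-2}$ and add the factors in conjugate pairs. The first factor has nonzero derivative on $(0,1/2)$. Each pair depends on $\beta_j$ through $(\cos2\pi\nu-\cos2\pi\beta_j)^2$, whose logarithmic derivative at the next frequency is again strictly monotone in $\beta_j$. The same argument gives $2n-3$ witnesses, now with real outputs.

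Scale these outputs into $[-1,1]$ and use them as the means of $\pm1$ emissions. This changes only $\gamma(0)$, and so adds a constant to the spectrum [1, Thm. 1]. ∎

## Appendix C: Proof of Lemma 2

Let $\mathcal U$ be the region under the graph of $P$. Then $\delta(w)$ is the area of the part of $\mathcal U$ where $y\ge P_w(\nu)$. If $y<P_w(\nu)$, then $W(\nu,y)\ge w$. Hence $\delta(w)$ is at least the area of the part where $W<w$. Integrating against $dw/w$ gives the first inequality.

For the second, fix $y$. The set $\{\nu:W(\nu,y)>0\}$ is open. On each of its components $I$, we have $P>y$ almost everywhere and $W=|I|$. The points of $I$ with $P_w<y$ lie within $w/2$ of an endpoint, so they have measure at most $\min(|I|,w)$. Therefore
$$\delta(w)\le\iint_{\mathcal U}\min(1,w/W)\,d\nu\,dy.$$
Now use $\int_0^1\min(1,w/W)\,dw/w=1+\ln(1/W)$.

Finally, as $w\downarrow0$, the functions $P_w$ increase to a lower semicontinuous function $P_*$, and $\delta(w)\to\int(P-P_*)$. We have $P_*\le P$ almost everywhere. Also, $P_*$ dominates every lower semicontinuous function that equals $P$ almost everywhere. This proves the last claim. ∎

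## Appendix D: Proof of Proposition 1

### 1. A vector-valued Cauchy bound

We use the classical theorem of Kolmogorov and Smirnov [12]. If $c_t$ are the Fourier coefficients of a complex measure of total variation $V$, then $\sum_{t\ge0}c_tz^t$ has radial limits almost everywhere, and these satisfy
$$\int\Big|\sum_{t\ge0}c_tz^t\Big|^{1/2}d\nu\le CV^{1/2}.$$

**Lemma 3.** *Let $U_i,V_j$ be finitely many square-integrable functions of a stationary process, and let $V_j^{(t)}$ be $V_j$ shifted forward by $t$ steps. Put*
$$\Phi_{ij}(z)=\sum_{t\ge0}z^t\,\mathbb E\big[\overline{U_i}V_j^{(t)}\big].$$
*Then the Hilbert–Schmidt norm of the boundary values satisfies*
$$\int\|\Phi\|_{\rm HS}^{1/2}\,d\nu\le C\Big(\sum_i\|U_i\|^2\sum_j\|V_j\|^2\Big)^{1/4}.$$

**Proof.** Take independent random signs, and set $U=\sum\varepsilon_iU_i$ and $V=\sum\varepsilon'_jV_j$. Their cross-spectral measure has total variation at most $\|U\|\|V\|$. So $\Psi=\sum\varepsilon_i\varepsilon_j'\Phi_{ij}$ satisfies $\int|\Psi|^{1/2}\le C(\|U\|\|V\|)^{1/2}$.

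Over the signs, $\Psi$ has second moment $\|\Phi\|_{\rm HS}^2$. Its fourth moment is at most $C\|\Phi\|_{\rm HS}^4$, by two applications of Khintchine's inequality. Hölder's inequality then gives $\|\Phi\|_{\rm HS}^{1/2}\le C\,\mathbb E|\Psi|^{1/2}$. Average over the signs and apply Jensen's inequality. ∎

### 2. Short and long excursions

Set
$$G=\{s:\pi(s)\ge1/m\},\qquad\kappa=\sqrt{mw},\qquad L=\frac m\kappa=\frac\kappa w,\qquad\zeta=\kappa^{1/6}.$$
Since $\delta\le1$, we may assume that $G$ is nonempty and that $\kappa$ is below a small absolute constant.

Call an excursion *short* if $\ell\le L$ and *long* otherwise. Put $y(\nu)=\|a_\nu\mathbf 1_{\rm long}\|$. By Parseval's identity,
$$\int y^2\,d\nu=\int_{\rm long}\sum_{t<\ell}|x_t|^2\,d\mu\le\operatorname{rare}(m)+\kappa.\tag{4}$$
Indeed, the terms with $t\ge1$ are emitted outside $G$ and contribute at most $\operatorname{rare}(m)$. Given $s_0$, the output $x_0$ is independent of $\ell$, and its conditional power is at most $1/\pi(s_0)\le m$. Since $\mu(\text{long})\le1/L$, the terms with $t=0$ contribute at most $m/L=\kappa$.

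This is the only step that uses emission from states. If $|X_t|=1$, the last contribution is at most $1/L\le\kappa$ for emission on transitions too.

Let $D$ be multiplication by $\sqrt{\min(1,\ell/L)}$. For a frequency $\nu_0$, write
$$N=N_{\nu_0},\qquad\alpha=a_{\nu_0}\mathbf 1_{\rm short},\qquad\alpha'=b_{\nu_0}\mathbf 1_{\rm short}.$$
Define four functions of $\nu_0$:
$$\xi_1=\|DN\alpha\|,\qquad\xi_2=\|DN^*\alpha'\|,\qquad\xi_3=\|DND\|_{\rm HS},$$
$$\xi_4^2=w\int_{|\nu-\nu_0|<w/2}\Big(\|D^{-1}\partial_\nu a_\nu\mathbf 1_{\rm short}\|^2+\|D^{-1}\partial_\nu b_\nu\mathbf 1_{\rm short}\|^2\Big)d\nu.$$
Call $\nu_0$ *good* if Lemma 1 holds there and all four are at most $\zeta$.

### 3. Most frequencies are good

For $s\in G$, let $\rho_0(s)$ and $\rho_1(s)$ be the integrals of $\min(1,\ell/L)$ over the excursions that start and end at $s$, respectively. By Eq. (1), each $\rho_i$ has total mass at most $1/L$. The variables $U_s=\mathbf 1\{S_0=s\}/\pi(s)$ have $\|U_s\|^2\le m$. Hence
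$$\sum_s\rho_i(s)\|U_s\|^2\le\kappa.$$

Let $Y_t=X_t$ if time $t$ lies in a short excursion, and let $Y_t=0$ otherwise. This process is stationary, and $\|Y_0\|\le1$.

Expand $(I-\Gamma)^{-1}$ over successive excursions, as in App. A. For $\xi_2$, expand its adjoint over the preceding excursions. With each series read as a radial limit at $z=e^{-2\pi i\nu_0}$, we obtain
$$\xi_1^2=\sum_s\rho_1(s)\Big|\sum_{t\ge0}z^t\,\mathbb E[U_sY_t]\Big|^2,$$
$$\xi_2^2=\sum_s\rho_0(s)\Big|\sum_{t\ge1}z^t\,\mathbb E[\overline{Y_{-t}}\,U_s]\Big|^2,$$
$$\xi_3^2=\sum_{s,s'}\rho_1(s)\rho_0(s')\Big|\sum_{t\ge0}z^t\,\mathbb E[U_sU_{s'}^{(t)}]\Big|^2.$$
Apply Lemma 3 to the families $\{\sqrt{\rho_i(s)}\,U_s\}$, $\{Y_0\}$, and $\{Y_{-1}\}$. It gives $\int\xi_k^{1/2}\le C\kappa^{1/4}$ for $k=1,2,3$.

For the fourth function, Parseval's identity and $t^2+(\ell-t)^2\le\ell^2$ give
$$\int\xi_4^2\,d\nu_0\le4\pi^2w^2\int_{\rm short}L\ell\sum_{t<\ell}|x_t|^2\,d\mu\le4\pi^2\kappa^2.$$
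By Markov's inequality, the frequencies that are not good have measure at most $C\kappa^{1/6}$.

### 4. No deep dips near a good frequency

Let $\nu_0$ be good. Take any $\nu$ with $|\nu-\nu_0|<w/2$ at which Lemma 1 holds. Since
$$|e^{-2\pi i\nu\ell}-e^{-2\pi i\nu_0\ell}|\le\min(2,\pi\kappa\ell/L),$$
we can write $Z_\nu-Z_{\nu_0}=DVD$ with $\|V\|\le2$. The resolvent identity gives
$$N_\nu-N=NDVDN_\nu=N_\nu DVDN.$$
As $\|DND\|\,\|V\|\le2\zeta\le1/2$, it follows that
$$\|DN_\nu\alpha\|,\quad\|DN_\nu^*\alpha'\|,\quad\|DN_\nu D\|\ \le\ 2\zeta,$$
and that $|\langle\alpha',(N_\nu-N)\alpha\rangle|\le4\zeta^2$.

Write $a_\nu=\alpha+D\beta$ and $b_\nu=\alpha'+D\beta'$. On short excursions, $\beta$ and $\beta'$ have norm at most $\xi_4\le\zeta$, by the Cauchy–Schwarz inequality. On long excursions $D=1$, and they have norm $y=y(\nu)$. Expanding the inner product gives
$$|\langle b_\nu,N_\nu a_\nu\rangle-\langle\alpha',N\alpha\rangle|\le4\zeta^2+4\zeta(\zeta+y)+2\zeta(\zeta+y)^2.$$
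Also, $\|a_\nu\|^2-y^2$ differs from $\|\alpha\|^2$ by at most $2\zeta\|\alpha\|+\zeta^2$.

Put $Q=\|\alpha\|^2+2\operatorname{Re}\langle\alpha',N\alpha\rangle$, which does not depend on $\nu$. Equation (2) now yields
$$|P(\nu)-y(\nu)^2-Q|\le C_1\zeta\big(1+\|\alpha\|^2+y(\nu)^2\big),\tag{5}$$
with $C_1$ absolute. We may assume $C_1\zeta\le1$.

The term $y(\nu)^2$ can oscillate wildly, but it enters with a positive sign and absorbs its own share of the error. So Eq. (5) gives
$$P_w(\nu_0)\ge Q-C_1\zeta(1+\|\alpha\|^2).$$
Applying Eq. (5) also at $\nu=\nu_0$ and subtracting, we find
$$P(\nu_0)-P_w(\nu_0)\le y(\nu_0)^2+2C_1\zeta\big(1+\|a_{\nu_0}\|^2\big).$$

By Eqs. (1) and (4), the good frequencies contribute at most $\operatorname{rare}(m)+\kappa+4C_1\zeta$ to $\delta(w)$. At the others, use $P-P_w\le B+(P-B)_+$. Since $\kappa^{1/6}=(mw)^{1/12}$, the proposition follows. ∎

## Appendix E: Proof of Theorem 3

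We write $P$ as a sum of nonnegative trigonometric polynomials and realize each by bursts. Sums of positive kernels have been studied qualitatively, for example by Hayman and Lyons [13]. Here we must also control their degrees.

### 1. Burst generators

Take countably many words $q_b$, of lengths $\ell_b$ and with $\sum_t|q_{b,t}|^2=\ell_b$. Take weights $p_b>0$ that sum to one. Emit independent bursts, choosing word $b$ with probability proportional to $p_b/\ell_b$. Multiply each burst by an independent uniform phase from $\{1,i,-1,-i\}$.

The state records the word, the phase, and the position in the word. The chain is irreducible, and each state belonging to word $b$ has stationary probability $p_b/4\ell_b$. Only times within one burst are correlated. Hence the spectral measure has density
$$\sum_b\frac{p_b}{\ell_b}\Big|\sum_tq_{b,t}z^t\Big|^2,$$
and
$$H=H_{\rm pow}=\sum_bp_b\ln\frac{4\ell_b}{p_b}.\tag{6}$$
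The random phases also ensure $\mathbb E[X_sX_t]=0$ for all $s,t$.

### 2. Decomposing the spectrum

Let $F_d(\nu)=|\sum_{t<d}z^t|^2/d$ be the Fejér kernel. It satisfies $F_d(x)\le1/(4dx^2)$ for $|x|\le1/2$. For $j\ge0$, set
$$w_j=e^{-j},\qquad B_j=e^{\epsilon j},\qquad\theta_j=\frac\eta{(j+1)^2},\qquad h_j=\min(P_{w_j},B_j).$$
For $j\ge1$, set
$$u_j=\min(P_{2w_j},B_j),\qquad d_j=\Big\lceil\frac{4(j+2)^3e^{(1+\epsilon)j}}\eta\Big\rceil,\qquad g_j=u_j*F_{d_j}-\theta_j,$$
and let $g_0=0$.

For $|x|\le w_j/4$, comparing arcs shows that $h_{j-1}(\nu)\le u_j(\nu-x)\le h_j(\nu)$. Outside this range, $F_{d_j}$ has mass at most $2/(d_jw_j)$. Thus
$$h_{j-1}-e_j\le u_j*F_{d_j}\le h_j+e_j,\qquad e_j=\frac\eta{2(j+2)^3}.$$

Since $e_j\le\theta_j$, we have $g_j\le P$ almost everywhere. The difference $\varphi_j=g_j-g_{j-1}$ is a trigonometric polynomial of degree less than $d_j$. It satisfies
$$\varphi_j\ge\theta_{j-1}-\theta_j-e_j-e_{j-1}\ge\frac\eta{(j+1)^3}.\tag{7}$$
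For $j=1$, this uses $h_0\ge\eta=\theta_0$. Also $\varphi_j\le g_j\le B_j$.

Next,
$$1-\int g_j\le\delta(2w_j)+\int(P-B_j)_++\theta_j.$$
This tends to zero by Lemma 2. Hence $P=\sum_{j\ge1}\varphi_j$ almost everywhere, and the masses $p_j=\int\varphi_j$ sum to one.

Summing the last inequality over $j$ bounds the mean level. Since $\delta$ is nondecreasing and at most one, Lemma 2 gives
$$\bar\jmath:=\sum_jjp_j=\sum_{j\ge0}\Big(1-\int g_j\Big)\le\Lambda(P)+\frac{R(P)}\epsilon+4.\tag{8}$$
We will also use the standard bounds
$$\sum_jp_j\ln\frac1{p_j}\le1+\ln\bar\jmath,\qquad\sum_jp_j\ln(j+2)\le\ln(\bar\jmath+2).$$
Each of these is at most $\epsilon\bar\jmath+C/\epsilon$.

### 3. Unrestricted amplitudes

By the Fejér–Riesz theorem, $\varphi_j=(p_j/d_j)\,|\sum_{t<d_j}q_{j,t}z^t|^2$ for some word with $\sum_t|q_{j,t}|^2=d_j$. Use these words as bursts. Equation (6) gives
$$H=H_{\rm pow}\le(1+C\epsilon)\,\bar\jmath+\frac C\epsilon+\ln\frac1\eta.$$
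Substituting Eq. (8) and rescaling $\epsilon$ proves (a).

### 4. Constant modulus

Consider real trigonometric polynomials of degree less than $d_j$, with the supremum norm. The operator
$$\mathcal D\varphi=d_j(\varphi-\varphi*F_{d_j})$$
multiplies the $\tau$th Fourier coefficient by $|\tau|$, and it has norm at most $2d_j$. For $\ell\ge d_j$, convolution with $F_\ell$ equals $I-\mathcal D/\ell$ on this space. Choose
$$\ell_j=\lceil4B_jd_j(j+1)^3/\eta\rceil,\qquad\psi_j=(I-\mathcal D/\ell_j)^{-1}\varphi_j.$$
The Neumann series gives $\|\psi_j-\varphi_j\|_\infty\le\eta/(j+1)^3$. So $\psi_j\ge0$, by Eq. (7).

The integrand of $\psi_j*F_{\ell_j}$ has degree less than $2\ell_j$, so equally spaced quadrature is exact:
$$\varphi_j(\nu)=\sum_{k=0}^{2\ell_j-1}\frac{\psi_j(k/2\ell_j)}{2\ell_j}\,F_{\ell_j}\Big(\nu-\frac k{2\ell_j}\Big).$$
The $k$th term is produced by the pure tone $(e^{2\pi itk/2\ell_j})_{t<\ell_j}$. Use all tones of positive weight as bursts.

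Level $j$ then has at most $8\ell_j^2$ states, of total probability $p_j$. Since
$$\ln\ell_j\le(1+2\epsilon)j+6\ln(j+2)+2\ln(1/\eta)+C,$$
we obtain
$$H\le\sum_jp_j\ln\frac{8\ell_j^2}{p_j}\le(2+C\epsilon)\,\bar\jmath+\frac C\epsilon+4\ln\frac1\eta.$$
Equation (8) and a rescaling of $\epsilon$ prove (b).

### 5. Binary outputs

Put $P'=2P-1$. Then $P'\ge\eta$ and $\int P'=1$. Moreover, $\Lambda(P')=2\Lambda(P)$ and $R(P')\le2R(P)+2\ln2$. Let $X'_t$ be the constant-modulus signal just constructed for $P'$.

Because $P'$ is even and $\mathbb E[X'_sX'_t]=0$, the signal $\operatorname{Re}X'_t$ has spectrum $P'/2$. Keep the same hidden chain, and emit $\pm1$ with conditional mean $\operatorname{Re}X'_t$. This preserves every autocorrelation at nonzero lag and raises $\gamma(0)$ from $1/2$ to $1$. The spectrum becomes $P'/2+1/2=P$, and the state entropy is unchanged. Rescaling $\epsilon$ proves (c). ∎

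## References

[1] P. M. Riechers and J. P. Crutchfield, Fraudulent white noise: Flat power spectra belie arbitrarily complex processes, arXiv:1908.11405.

[2] J. P. Crutchfield and K. Young, Inferring statistical complexity, *Phys. Rev. Lett.* **63**, 105 (1989).

[3] W. Löhr, Predictive models and generative complexity, *J. Syst. Sci. Complex.* **25**, 30 (2012).

[4] J. Ruebeck, R. G. James, J. R. Mahoney, and J. P. Crutchfield, Prediction and generation of binary Markov processes: Can a finite-state fox catch a Markov mouse?, arXiv:1708.00113.

[5] M. Baumann and C. Linnhoff-Popien, Can one hear the size of a clock?, arXiv:2611.10252.

[6] I. A. Ibragimov and Y. A. Rozanov, *Gaussian Random Processes* (Springer, 1978).

[7] R. Tamir, Entropy rate bounds via second-order statistics, arXiv:2203.05237.

[8] H. C. P. Berbee and R. C. Bradley, A limitation of Markov representation for stationary processes, *Stoch. Process. Appl.* **18**, 33 (1984).

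[9] L. Carleson, Sets of uniqueness for functions regular in the unit circle, *Acta Math.* **87**, 325 (1952).

[10] B. Sendov and V. A. Popov, *The Averaged Moduli of Smoothness* (Wiley, 1988).

[11] W. Rudin, Some theorems on Fourier coefficients, *Proc. Amer. Math. Soc.* **10**, 855 (1959).

[12] P. L. Duren, *Theory of $H^p$ Spaces* (Academic Press, 1970), Chs. 3–4.

[13] W. K. Hayman and T. J. Lyons, Bases for positive continuous functions, *J. London Math. Soc.* **42**, 292 (1990).
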